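# The Complexity of φ-Divergence Penalty Programs with Independent Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cost of computing, to $n$ bits, the value of the φ-divergence penalty program of Ben-Tal and Teboulle, for linear programs with independent, finitely distributed right-hand sides. The convex kernel φ need only be $C^2$ near 1, with $\phi''(1)>0$. The range of the random dual objective, in units of the penalty parameter, is bounded by a constant smaller than $\lim_{x\to\infty}\phi(x)/x$. We bound the circuit size from above and below by the number of exponentials needed to approximate the induced utility. The lower bound assumes a nonuniform exponential time hypothesis, and has the optimal exponent under its strong form. For divergences of rational order $\alpha$ we obtain unconditional results: polynomial time if $0<\alpha<1$, and a sharp transition from polynomial time to #P-hardness if $\alpha>1$.

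**Key Words:** Stochastic Programming, φ-divergence, Certainty Equivalent, Exponential Sums, Lower Bounds, Exponential Time Hypothesis.

## 1. Introduction

Consider the linear program

$$\text{(SP)}\qquad \inf\{c^Tx:\ Ax\ge b\},$$

in which the components of $b$ are independent random variables with finitely many values. Ben-Tal [3] proposed to replace such a program by a deterministic one, with a penalty based on relative entropy. Ben-Tal and Teboulle [4] extended the construction to a general convex kernel φ:

$$(DP)_\phi\qquad \inf_x\{c^Tx+P_\phi(x)\},$$

$$P_\phi(x)=\inf\{p\,E\phi(f):\ f\ge0,\ Ef=1,\ E[fb]\le Ax\}.$$

Here $p>0$ is a penalty parameter and $f$ is a density relative to the law of $b$. They showed that the duality theory survives the extension. The exponential utility is replaced by $u(t)=-\phi^*(-t)$, and the dual program maximizes what is now called the optimized certainty equivalent [5],

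$$S(X)=\sup_{\eta\in\mathbb R}\{\eta+Eu(X-\eta)\}.$$

For relative entropy, $S$ is additive over independent summands. The exponentially many outcomes of $b$ therefore never have to be listed. This advantage is not part of the duality theory, and it suggests three questions:

(1) For which kernels can the value of $(DP)_\phi$ still be computed efficiently?

(2) What property of the utility decides this?

(3) Can any method do substantially better than expanding $u$ in exponentials?

Accuracy $\varepsilon$ can be reached at cost polynomial in $1/\varepsilon$ by sampling, when the data are suitably bounded. We ask for the standard that linear programming and the entropic penalty meet: cost polynomial in the input length $\ell$ and the number $n$ of correct bits.

Let $r_R(n)$ be the least number of exponentials needed to approximate $u$ within $2^{-n}$ on $[-R,R]$. Let $\mathrm{size}_R(\ell,n)$ be the circuit size needed to compute $S$ for independent sums whose range has length at most $R$. Suppose that φ is $C^2$ near 1 with $\phi''(1)>0$, and that $0<R_0<R<\lim\phi(x)/x$. We prove that, for large $n$,

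$$\mathrm{size}_{R_0}(\ell,n)\le(\ell+n)^C\,r_R(4n),\qquad \mathrm{size}_R(n^4,Cn)\ge n^{-C}\,r_{R_0}(n)^{\zeta}. \tag{1.1}$$

The second inequality is the main result. It holds for some $\zeta>0$ under the exponential time hypothesis (ETH), and for every $\zeta<1$ under its strong form (SETH). Both hypotheses are taken in the nonuniform form stated in Section 2. Thus, up to the losses displayed in (1.1), expansion in exponentials is optimal for each individual utility.

The closest earlier lower bounds concern particular functions with a jump or a kink. They include tail probabilities of independent sums [16], expected linear recourse [9], [11], and optimal transport with independent marginals [20]. Those proofs use the singularity to count knapsack solutions or measure a knapsack polytope. A general utility offers no singularity to use. On the algorithmic side, Li and Deshpande [17] expand utilities in exponentials, and Drapeau, Kupper and Papapantoleon [8] compute $S$ by Fourier methods. Our upper bound follows these ideas. To our knowledge no converse was known. A classification in a similar spirit, for kernel matrices and polynomial approximation, is given in [2].

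Section 2 fixes the computational problem, and Section 3 proves the upper bound. In Section 4 we show that expected utilities can be recovered from certainty equivalents without leaving the class of independent sums. Section 5 proves the lower bound by letting the Fourier frequencies of $u$ play the role of truth assignments. The last section treats the power divergences listed in [4], and constructs an infinitely differentiable kernel of intermediate complexity.

## 2. The Penalty Program as a Computational Problem

Throughout, $\phi:[0,\infty)\to\mathbb R$ is continuous and convex, is $C^2$ near 1, and satisfies $\phi(1)=\phi'(1)=0<\phi''(1)$. Put

$$\omega=\lim_{x\to\infty}\phi(x)/x\in(0,\infty].$$

The utility $u(t)=\inf_{x\ge0}\{xt+\phi(x)\}$ is concave and finite on $(-\omega,\infty)$, hence Lipschitz on compact subintervals. It is $C^2$ near 0, with $u(0)=0$, $u'(0)=1$ and $u''(0)<0$.

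All input data are rational, and each random variable is given by a list of its values and their probabilities. We assume that $Y=\{y\ge0:A^Ty=c\}$ is nonempty and bounded. Write $\operatorname{osc}X=\max X-\min X$, and call

$$\max_{y\in Y}\ \operatorname{osc}(y^Tb)/p$$

the *stake* of the program. The following is the duality of [4] in this setting.

**Proposition 2.1.** The value of $(DP)_\phi$ is $\max_{y\in Y}pS(y^Tb/p)$.

**Proof:** Dualizing the constraint $Ef=1$ gives

$$S(X)=\min\{E[fX]+E\phi(f):\ f\ge0,\ Ef=1\}. \tag{2.1}$$

By linear programming duality, the value of $(DP)_\phi$ is $\min_f\max_{y\in Y}\{y^TE[fb]+pE\phi(f)\}$. Both variables range over compact convex sets, so the minimax theorem applies. □

In particular, $A=I$, $c=(1,\dots,1)^T$ and $p=1$ give the value $S(b_1+\dots+b_m)$. We call these *diagonal programs*. All our lower bounds hold already for them.

**Proposition 2.2.** The value of $(DP)_\phi$ can be computed within $2^{-n}$ in time polynomial in $\ell$ and $n$, given an oracle that evaluates $S$ to polynomially many bits on independent sums whose oscillation is at most the stake.

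**Proof:** By (2.1), $y\mapsto pS(y^Tb/p)$ is concave, with Lipschitz constant at most $\max\|b\|$. Its hypograph over $Y$, truncated from below, is a convex body in $\operatorname{aff}(Y)\times\mathbb R$. Linear programming gives inscribed and circumscribed balls of polynomial bit length, and the oracle gives approximate membership. For such a body, approximate linear optimization takes oracle-polynomial time [10, Section 4.3]. □

We shall use two elementary facts. First, if $\operatorname{osc}X<\omega$, the supremum defining $S(X)$ is attained in $[\min X,\max X]$, because $u'(0)=1$.

Second, a concave Lipschitz function on an interval can be maximized by *trisection* from values known within $\varepsilon$. Compare the two trisection points and discard the outer third next to the smaller computed value. By concavity, each step lowers the maximum by at most $2\varepsilon$. For bounded length and Lipschitz constant, $O(\log(1/\varepsilon))$ steps give a point whose value is optimal within $O(\varepsilon\log(1/\varepsilon))$.

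We now define the quantities in (1.1), for $0<R<\omega$. The *exponential rank* $r_R(n)$ is the least $r$ for which there are complex $a_j,\lambda_j$ with

$$\Big|u(t)-\sum_{j=1}^r a_je^{\lambda_jt}\Big|\le2^{-n}\qquad(|t|\le R).$$

No bound is imposed on $a_j$ or $\lambda_j$.

The number $\mathrm{size}_R(\ell,n)$ is the least size of a Boolean circuit that outputs $S(X)$ within $2^{-n}$, for every independent sum $X$ with $\operatorname{osc}X\le R$ and description length at most $\ell$. We use circuits because a general kernel need not be computable.

Call a CNF formula on $v$ variables *$q$-sparse* if it has at most $qv$ clauses, each with at most $q$ literals. Let $\zeta^*\in[0,1]$ be the supremum of the numbers $\zeta$ with the following property: for some $q$ and all sufficiently large $v$, deciding satisfiability of $q$-sparse formulas requires circuits of size at least $2^{\zeta v}$. In this paper,

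$$\text{ETH means }\zeta^*>0,\qquad \text{SETH means }\zeta^*=1.$$

These are the hypotheses of [14], for circuits and for all large input lengths. The restriction to sparse formulas is the usual one, justified by the sparsification lemma [15].

## 3. Exponential Rank and an Upper Bound

In Sections 3–5 we fix $0<R_0<R<\omega$. Decreasing $R$ slightly, we may assume that it is rational. Choose an integer $T\ge4R$ and a rational $\rho>0$ such that

$$R_0+8\rho\le R,\qquad u\in C^2\text{ and }u''<0\text{ on }[-4\rho,4\rho].$$

Constants $C$, and those in $O(\cdot)$, depend only on fixed parameters such as these. We write $\mathbf e(s)=e^{2\pi is}$, and $\|s\|$ for the distance from a real number $s$ to $\mathbb Z$.

**Lemma 3.1.** Fix $0<\kappa<1/2$. For every integer $B\ge1$ there is a probability density $K$ on $\mathbb R/\mathbb Z$ that is a trigonometric polynomial of degree $O(B)$, has Fourier coefficients in $[0,1]$, and gives mass at most $2^{-B}$ to $\{\|s\|>\kappa\}$.

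**Proof:** Normalize $\cos^{2d}(\pi s)$, whose integral is $4^{-d}\binom{2d}{d}\ge1/(2d+1)$. The coefficients are $\binom{2d}{d+\nu}/\binom{2d}d$. The mass in question is at most $(2d+1)\cos^{2d}(\pi\kappa)$, so some $d=O(B)$ suffices. □

Take the $T$-periodic trapezoid that equals 1 for $|t|\le R_0+\rho$ and 0 for $R_0+2\rho\le|t|\le T/2$. Convolve it over one period with $K(\cdot/T)/T$, where $\kappa=\rho/T$. The result is an explicit trigonometric polynomial $\chi$ of degree $O(B)$, with $0\le\chi\le1$ and

$$\chi\ge1-2^{-B}\ \text{ for }|t|\le R_0,\qquad \chi\le2^{-B}\ \text{ for }R_0+3\rho\le|t|\le T/2. \tag{3.1}$$

Its Lipschitz constant and the sum of the moduli of its coefficients are bounded independently of $B$.

Fix a $T$-periodic Lipschitz function $\tilde u$ that equals $u$ on $[-R,R]$, and put

$$U_B(t)=\chi(t)\tilde u(t)=\sum_{k\in\mathbb Z}\hat U_B(k)\,\mathbf e(kt/T).$$

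The next lemma compares the rank with the number of large coefficients. Part (c) uses the classical link between exponential sums and Hankel operators; see [6].

**Lemma 3.2.** The following hold with constants independent of $B$.

(a) $\sum_k|\hat U_B(k)|\le C$. For $0<\delta\le1$, the coefficients of modulus at most $\delta$ contribute at most $C\delta^{1/3}$ to this sum, and all others have $|k|\le C/\delta$.

(b) If $n$ is large and $B\ge4n$, at least $r_{R_0}(n)$ coefficients have modulus greater than $2^{-4n}$.

(c) At most $CB\,r_R(B)$ coefficients have modulus greater than $C2^{-B}$.

**Proof:** (a) The functions $U_B$ are uniformly bounded and uniformly Lipschitz. Parseval's identity gives $\sum k^2|\hat U_B(k)|^2\le C$, which bounds $|k|$ as claimed. It also gives $\sum_{|k|>H}|\hat U_B(k)|\le CH^{-1/2}$ for $H\ge1$. Thus the whole sum is bounded, and the small coefficients contribute at most $(2H+1)\delta+CH^{-1/2}$. Take $H=\delta^{-2/3}$.

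(b) By (a) and (3.1), the terms in question approximate $u$ on $[-R_0,R_0]$ within $C2^{-4n/3}\le2^{-n}$. They form an exponential sum.

(c) The integral operator with kernel $U_B(s+t)$ on $L^2([0,T],dt/T)$ has singular values $|\hat U_B(k)|$. Divide $[0,T]$ into a fixed number of intervals of length at most $\rho$, and consider two of them, $I$ and $I'$.

If $I+I'$ misses $[-R_0-3\rho,R_0+3\rho]$ modulo $T$, the kernel is $O(2^{-B})$ on $I\times I'$. Replace it there by zero.

Otherwise $I+I'-jT\subset[-R,R]$ for some integer $j$, and the kernel on $I\times I'$ is $\chi(s+t)u(s+t-jT)$. Replace $u$ by its approximation with $r_R(B)$ terms. This gives a sum of $O(B\,r_R(B))$ exponentials in $s+t$, each of rank one.

The new operator has rank $O(B\,r_R(B))$, and is within $C2^{-B}$ of the original in norm. The min-max characterization of singular values proves (c). □

**Theorem 3.1.** For all large $n$ and all $\ell$,

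$$\mathrm{size}_{R_0}(\ell,n)\le(\ell+n)^C\,r_R(4n).$$

**Proof:** Take $B=4n$ and keep the coefficients counted in Lemma 3.2(c). By part (a) and (3.1), they approximate $u$ on $[-R_0,R_0]$ within $O(2^{-4n/3})$. Their frequencies have $O(n)$ bits, and the coefficients may be rounded to $O(n)$ bits. Build these numbers into the circuit.

For $X=\sum X_j$, independence gives

$$E\,\mathbf e(k(X-\eta)/T)=\mathbf e(-k\eta/T)\prod_jE\,\mathbf e(kX_j/T).$$

Hence, for $\eta\in[\min X,\max X]$, we can evaluate $\eta+Eu(X-\eta)$ within $O(2^{-4n/3})$ at polynomial cost per term. Trisection gives $S(X)$ within $O(n2^{-4n/3})\le2^{-n}$. □

## 4. Recovering Expected Utility from the Certainty Equivalent

The lower bound needs expected utilities, which are linear in the distribution. The value $S(X)$ is not linear, and it does not reveal the maximizing $\eta$. We overcome this by adding a rare independent shock, and by following the maximizer as the summands are added one at a time.

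**Lemma 4.1.** Let $X_1,\dots,X_m$ be independent, with $\sum_j\max|X_j|\le\rho$, and let $|t|\le R-4\rho$ be rational. With an oracle for $S$, one can compute $Eu(t+\sum X_j)$ within $2^{-N}$ in time polynomial in $N$ and the input length.

Each query has oscillation at most $R$ and asks for $O(N+\log m)$ bits. It consists of an initial segment $X_1,\dots,X_j$ and at most one further two-point variable, described by $O(N+\log m)$ bits.

**Proof:** Put $Z_j=X_1+\dots+X_j$, with $Z_0=0$, and

$$G_j(t)=Eu(t+Z_j),\qquad h_j(\eta)=\eta+G_j(-\eta).$$

We have $h_j''\le-1/C$ on $[-3\rho,3\rho]$. So $h_j$ has a unique maximizer $\eta_j\in[\min Z_j,\max Z_j]\subset[-\rho,\rho]$, and $\eta_0=0$. Moreover,

$$h_j(\eta)\le h_j(\eta_j)-(\eta-\eta_j)^2/C\qquad(|\eta-\eta_j|\le R). \tag{4.1}$$

For $|\eta-\eta_j|\le\rho$ this is strong concavity. Concavity extends it to the larger interval, with a larger constant. Define

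$$H_j(a)=G_j(a-\eta_j)-G_j(-\eta_j)\qquad(|a|\le R-2\rho).$$

These functions are uniformly Lipschitz.

We first evaluate $H_j$ without knowing $\eta_j$. Let $V$ be independent of $Z_j$, equal to $a$ with probability $\delta$ and to 0 otherwise. The convex hull $I$ of the support of $Z_j+V$ contains $\eta_j$ and has length at most $R$. We have

$$S(Z_j+V)=\max_{\eta\in I}\{h_j(\eta)+\delta\,[G_j(a-\eta)-G_j(-\eta)]\}.$$

All arguments of $u$ here lie in $[-R,R]$. The expression in square brackets is therefore $C$-Lipschitz on $I$, and it equals $H_j(a)$ at $\eta_j$. By (4.1),

$$0\le S(Z_j+V)-S(Z_j)-\delta H_j(a)\le\max_{s\ge0}\{C\delta s-s^2/C\}=O(\delta^2).$$

Thus two queries with accuracy $\delta^2$ give $H_j(a)$ within $O(\delta)$. We may first round $a$ to accuracy $\delta$.

Next, for $|\Delta|\le2\rho$, the definitions give

$$h_j(\eta_{j-1}+\Delta)=S(Z_{j-1})+\Delta+E\,H_{j-1}(X_j-\Delta). \tag{4.2}$$

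The expectation is over $X_j$ alone, so we can evaluate the right side within $O(\delta)$. The left side is uniformly strongly concave in $\Delta$, with maximizer $\eta_j-\eta_{j-1}$. Trisection finds this increment within $O(\sqrt{\delta\log(1/\delta)})$.

No increment is used in computing another, so the errors only add. We obtain $\eta_m$ within $O(m\sqrt{\delta\log(1/\delta)})$. Finally,

$$G_m(t)=H_m(t+\eta_m)+S(Z_m)-\eta_m .$$

It suffices to take $\log(1/\delta)=O(N+\log m)$. □

Polynomial interpolation now allows complex weights in place of probabilities.

**Lemma 4.2.** Fix $q\ge1$. Let $\sigma_1,\dots,\sigma_m$ be complex measures, each with $O(B)$ atoms and total variation at most $q$. Suppose that $\sigma_j$ is supported in $[-\rho_j,\rho_j]$, where $\sum\rho_j\le\rho$. Then, for $|t|\le T$,

$$\int U_B(t+x)\,d(\sigma_1*\dots*\sigma_m)(x)$$

can be computed within $Cq^m2^{-B}$ in time polynomial in $B+m$, with an oracle for $S$. The data are needed only to $O(B+m)$ bits. Each query has oscillation at most $R$, has length $O(mB(B+m))$, and asks for $O(B+m)$ bits.

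**Proof:** Write $\sigma$ for the convolution. Since $U_B$ is periodic and uniformly Lipschitz, we may assume that $t$ is rational with $O(B+m)$ bits and $|t|\le T/2$. If $|t|>R-4\rho$, then (3.1) gives $|U_B(t+x)|\le C2^{-B}$ for $|x|\le\rho$, and we output zero.

Otherwise the integral equals

$$\sum_\nu\hat\chi(\nu)\,\mathbf e(\nu t/T)\int u(t+x)\,\mathbf e(\nu x/T)\,d\sigma(x).$$

There are $O(B)$ terms, and $\sum|\hat\chi(\nu)|\le C$. The measure $\mathbf e(\nu x/T)\sigma$ is the convolution of the measures $\mathbf e(\nu x/T)\sigma_j$, which satisfy the same assumptions. It is therefore enough to compute $\int u(t+x)\,d\sigma$ within $O(2^{-B})$.

Round all positions and masses to $O(B+m)$ binary digits, without increasing their moduli. Since $u$ is Lipschitz on $[-R,R]$, this changes the integral by at most $2^{-B}$. If some $\sigma_j$ is now zero, we are done. Otherwise split real and imaginary parts by sign, to get

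$$\sigma_j=\mu_{j0}+i\mu_{j1}+i^2\mu_{j2}+i^3\mu_{j3},\qquad \mu_{jk}\ge0.$$

Put $\mu_j(s)=\sum_{k=0}^3s^k\mu_{jk}$. Then

$$\Pi(s)=\int u(t+x)\,d(\mu_1(s)*\dots*\mu_m(s))(x)$$

is a polynomial of degree at most $D=3m$, and we want $\Pi(i)$.

For $s\in[1,2]$, each $\mu_j(s)$ is a positive measure of mass at most $16q$. After normalization, Lemma 4.1 evaluates $\Pi$ at the nodes $1+k/D$, $0\le k\le D$. The Lagrange basis polynomials for these nodes have, at the point $i$, modulus at most

$$\frac{3^DD^D}{k!\,(D-k)!}\le(6e)^D.$$

Errors are thus multiplied by $2^{O(m)}$ in all, and $N=O(B+m)$ suffices in Lemma 4.1. Each query has $O(mB)$ atoms, described by $O(B+m)$ bits each. □

## 5. A Lower Bound for an Arbitrary Utility

Plaisted [19] encoded satisfiability in products of sparse polynomials, with roots of unity as truth assignments. Here the available points are the frequencies at which $\hat U_B$ is large, and we know nothing about them except their number. We map them to assignments by random hashing and filtering, ideas familiar from [21] and [13].

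**Lemma 5.1.** Let $J_1,\dots,J_v$ be arcs of $\mathbb R/\mathbb Z$ of length $w$. Let $\Lambda$ be a finite set of integers with mutual distances at least $v/\tau$, and suppose that $|\Lambda|w^v\ge1$. Choose $\theta_j\in[0,\tau]$ and $\xi_j\in[0,1]$ uniformly and independently. With probability at least $1/4$, some $k\in\Lambda$ satisfies $k\theta_j+\xi_j\in J_j$ for all $j$.

**Proof:** Let $N$ count such $k$. Then $EN=|\Lambda|w^v\ge1$.

For $k\ne k'$, the variable $(k-k')\theta_j$ is uniform on an interval of length at least $v$, so its density modulo 1 is at most $1+1/v$. The same bound holds for the joint density of $(k\theta_j+\xi_j,\ k'\theta_j+\xi_j)$. Therefore $EN^2\le EN+e(EN)^2$, and

$$\Pr\{N>0\}\ge(EN)^2/EN^2\ge1/(1+e)>1/4. \qquad\square$$

A function can be large only on a tiny set, where random evaluation would miss it. The next lemma lets us detect a large value by averaging against a random product distribution.

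**Lemma 5.2.** Let $Q$ be a complex polynomial in $L$ variables that is affine in each, and let $z$ be uniform on $[0,1]^L$. With probability at least $1/2$,

$$|Q(z)|\ge\tfrac14\,16^{-L}\max_{x\in\{0,1\}^L}|Q(x)|.$$

**Proof:** A nonzero affine function $g$ satisfies

$$\int_0^1|g(z)|^{-1/2}dz\le4\max\{|g(0)|,|g(1)|\}^{-1/2}.$$

Indeed, by symmetry and scaling we may take $g(0)=1\ge|g(1)|$. Then $\operatorname{Re}g(z)=1-sz$ with $0\le s\le2$, and $\int_0^1|1-sz|^{-1/2}dz\le4$.

Integrating one variable at a time gives $E|Q(z)|^{-1/2}\le4^L|Q(x)|^{-1/2}$ for every vertex $x$. Apply Markov's inequality. □

The following reduction uses no complexity hypothesis.

**Theorem 5.1.** Fix an integer $q\ge1$ and a rational $w\in(0,1/2)$. There are a constant $C$ and a randomized algorithm with the following properties. Its input is a sufficiently large $n$ and a $q$-sparse formula on $v$ variables, where

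$$w^{-v}\le r_{R_0}(n)/n^4. \tag{5.1}$$

It runs in time polynomial in $n$. It queries $S$ to $Cn$ bits, on independent sums of length at most $n^4$ and oscillation at most $R$. It never accepts an unsatisfiable formula, and accepts a satisfiable one with probability at least $1/8$.

**Proof:** Lemma 3.2(a),(b) give $r_{R_0}(n)=O(2^{4n})$. Hence $v$ and the number $M\ge1$ of clauses are $O(n)$. Define $\kappa$ by $w=\frac12-6\kappa$. The integer $B\ge4n$ will be fixed below, with $B=O(n)$.

*The clause measures.* Let $\psi$ be the convolution of the triangle function $(1-\|s\|/(\frac14-\kappa))_+$ with the density of Lemma 3.1. It has degree $d=O(B)$. The triangle has nonnegative Fourier coefficients with sum 1, so $\sum|\hat\psi(\nu)|\le1$. Also $0\le\psi\le1$, and

$$\psi(s)\le2^{-B}\ \text{ if }\|s\|\ge\tfrac14,\qquad \psi(s)\ge2\kappa\ \text{ if }\|s\|\le\tfrac14-3\kappa. \tag{5.2}$$

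Put $\tau=\rho/(2TdM)$, and draw $\theta_j,\xi_j$ as in Lemma 5.1. To a literal in the $j$-th variable assign the measure

$$\sum_{|\nu|\le d}\hat\psi(\nu)\,\mathbf e(\nu(\xi_j+\epsilon))\,\delta_{T\nu\theta_j}.$$

Here $\delta_x$ is the unit mass at $x$, and $\epsilon$ is $0$ for a positive literal and $\frac12$ for a negated one. The integral of $\mathbf e(kx/T)$ against this measure is $\psi(k\theta_j+\xi_j+\epsilon)$.

To each clause assign the sum of the measures of its literals. This gives $\sigma_1,\dots,\sigma_M$, each of total variation at most $q$ and supported in $[-\rho/(2M),\rho/(2M)]$. Define

$$F(t)=\int U_B(t+x)\,d(\sigma_1*\dots*\sigma_M)(x)=\sum_k\hat U_B(k)W(k)\,\mathbf e(kt/T),$$

where

$$W(k)=\prod_{\text{clauses}}\ \sum_{\text{literals}}\psi(k\theta_j+\xi_j+\epsilon).$$

*Unsatisfiable formulas.* Given $k$, declare the $j$-th variable true if $\|k\theta_j+\xi_j\|<\frac14$. By (5.2), each false literal contributes at most $2^{-B}$. Some clause has only false literals, so $0\le W(k)\le q^M2^{-B}$. By Lemma 3.2(a), for every outcome of the random choices,

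$$\sup|F|\le Cq^M2^{-B}. \tag{5.3}$$

*Satisfiable formulas.* By Lemma 3.2(b), at least $r_{R_0}(n)$ integers $k$ have $|\hat U_B(k)|>2^{-4n}$. List them in increasing order and keep every $\lceil v/\tau\rceil$-th, starting with the first. Since $v/\tau=O(n^3)$, condition (5.1) shows that the resulting set $\Lambda$ has at least $w^{-v}$ elements.

Fix a satisfying assignment. Let $J_j$ be the arc of length $w$ centered at $0$ if the $j$-th variable is true, and at $\frac12$ otherwise. By Lemma 5.1, with probability at least $1/4$ some $k\in\Lambda$ has $k\theta_j+\xi_j\in J_j$ for all $j$. Then every true literal contributes at least $2\kappa$, so $W(k)\ge(2\kappa)^M$. A Fourier coefficient is bounded by the supremum of the function. Hence

$$\sup|F|\ge\varepsilon_0:=2^{-4n}(2\kappa)^M. \tag{5.4}$$

*Distinguishing the cases.* The Lipschitz constant of $F$ is at most $Cq^M$, independently of $B$. We can therefore choose $L=O(n)$, independently of $B$, such that $F$ varies by at most $\varepsilon_0/2$ over a distance $\rho2^{-L-1}$.

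For $z\in[0,1]^L$ and $1\le j\le L$, put

$$\sigma_{M+j}=(1-z_j)\delta_0+z_j\delta_{\rho2^{-j-1}}.$$

For each of the boundedly many points $t\in\frac\rho2\mathbb Z\cap[0,T]$, let

$$Q_t(z)=\int U_B(t+x)\,d(\sigma_1*\dots*\sigma_{M+L})(x).$$

This polynomial is affine in each $z_j$, and its value is an average of values of $F$. As $t$ varies, the values at the vertices of the cube are the values of $F$ on a grid of spacing $\rho2^{-L-1}$ that covers a period.

Draw $z$ uniformly. If (5.4) holds, some $Q_t$ has a vertex value of modulus at least $\varepsilon_0/2$. By Lemma 5.2, with conditional probability at least $1/2$,

$$\max_t|Q_t(z)|\ge\varepsilon_1:=16^{-L}\varepsilon_0/8.$$

The number $\varepsilon_1$ does not depend on $B$, and $\log(1/\varepsilon_1)=O(n)$. Lemma 4.2 computes each $Q_t(z)$ within $Cq^{M+L}2^{-B}$. Now fix $B=O(n)$ so that this error and the bound (5.3) are both at most $\varepsilon_1/4$.

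Accept if some computed value has modulus greater than $\varepsilon_1/2$. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $1/8$.

By Lemma 4.2, the queries have length $O(n^3)\le n^4$ and precision $O(n)$. Only $O(n)$ digits of each random real number are read. The set $\Lambda$ occurs only in the analysis. □

**Theorem 5.2.** Let $0<R_0<R<\omega$ and $0<\zeta<\zeta^*$. There is a constant $C$ such that, for all large $n$,

$$\mathrm{size}_R(n^4,Cn)\ge n^{-C}\,r_{R_0}(n)^\zeta .$$

**Proof:** Choose $\zeta'\in(\zeta,\zeta^*)$, $q$ and $v_0$ such that $q$-sparse satisfiability requires circuits of size $2^{\zeta'v}$ for all $v\ge v_0$. Choose $w<1/2$ so close to $1/2$ that $2^{\zeta'}\ge w^{-\zeta}$.

If $v_0$ violates (5.1), then $r_{R_0}(n)=O(n^4)$ and the claim is trivial. Otherwise let $v$ be the largest integer satisfying (5.1).

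There are $2^{O(v\log v)}$ sparse formulas on $v$ variables. After polynomially many repetitions of the algorithm of Theorem 5.1, a union bound gives one choice of random bits that is correct for all of them (Adleman's argument [1]). Fix these bits, and replace each oracle call by an optimal circuit. We get

$$n^{O(1)}\,\mathrm{size}_R(n^4,Cn)\ge2^{\zeta'v}\ge w^{-\zeta v}\ge\big(w\,r_{R_0}(n)/n^4\big)^\zeta.\qquad\square$$

Define the *critical stake* of φ by

$$R^*=\sup\{R\in(0,\omega):\ r_R(n)\text{ is bounded by a polynomial in }n\},$$

with $\sup\emptyset=0$.

**Theorem 5.3.** (a) If $R<R^*$, the value of $(DP)_\phi$, for programs of stake at most $R$, can be computed within $2^{-n}$ by circuits of size polynomial in $\ell$ and $n$.

(b) Assume ETH. If $R^*<R<\omega$, no such circuits exist, even for diagonal programs.

**Proof:** For (a), apply Theorem 3.1 with a larger radius between $R$ and $R^*$, and then Proposition 2.2. For (b), take $R_0\in(R^*,R)$. By Theorem 5.2, polynomial circuits would make $r_{R_0}$ polynomially bounded. □

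For a superlinear kernel we have $\omega=\infty$. Under ETH, such a kernel has polynomial circuits at every fixed stake if and only if its utility has polynomial exponential rank on every bounded interval. The theorem does not decide the boundary case $R=R^*$. When $\omega$ is finite, it gives no upper bound for $R\ge\omega$.

## 6. Power Divergences and Kernels of Intermediate Complexity

The divergence of order $\alpha>0$, $\alpha\ne1$, has kernel

$$\phi_\alpha(x)=\frac{x^\alpha-\alpha x}{\alpha-1}+1 .$$

Put $\beta=\alpha/(\alpha-1)$. For this family we obtain uniform algorithms, and hardness without any hypothesis.

**Theorem 6.1.** Fix a rational $\alpha>0$, $\alpha\neq1$, and consider computing the value of $(DP)_{\phi_\alpha}$ within $2^{-n}$, with $n$ given in unary.

(a) If $\alpha<1$, this takes polynomial time, with no restriction on the stake.

(b) If $\alpha>1$ and $R<\beta$ is fixed, it takes polynomial time for stakes at most $R$.

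(c) If $\alpha>1$ and $R>\beta$ is fixed, it is #P-hard under Turing reductions, even for diagonal programs of stake at most $R$.

**Proof:** By Proposition 2.2, in (a) and (b) it suffices to evaluate $S(X)$ for an independent sum $X$.

(a) Put $\gamma=-\beta>0$. Then $u(t)=1-(1+t/\gamma)^{-\gamma}$ for $t>-\gamma$, and $u(t)=-\infty$ otherwise. Since $S(X+a)=S(X)+a$, we may assume that each summand has minimum 0. With $z=\gamma-\eta$,

$$S(X)=\gamma+1-\min_{z>0}\{z+\gamma^\gamma E(X+z)^{-\gamma}\}.$$

The minimizer satisfies $\gamma^{\gamma+1}E(X+z)^{-\gamma-1}=1$, so it lies in $[\gamma\Pr\{X=0\},\gamma]$. On this interval $X+z\in[2^{-L},2^L]$, with $L$ polynomial in $\ell$, and the objective has Lipschitz constant $2^{O(L)}$.

We use the trapezoidal rule for the gamma integral, as in [7]. Poisson summation gives, for $x>0$,

$$\frac1N\sum_{j\in\mathbb Z}e^{\gamma j/N}\exp(-xe^{j/N})=\sum_{k\in\mathbb Z}\Gamma(\gamma-2\pi ikN)\,x^{-\gamma+2\pi ikN}.$$

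We have $|\Gamma(\gamma+iy)|\le Ce^{-|y|}$. For $x\in[2^{-L},2^L]$, the terms with $k\ne0$ therefore total $2^{O(L)}e^{-N}$. For $N\ge CL$, the terms with $|j|>N^2$ total $O(e^{-\gamma N}+e^{-N})$.

Thus a polynomial $N$ approximates $x^{-\gamma}$ to any prescribed polynomial number of bits, by $2N^2+1$ explicit decreasing exponentials with coefficients $2^{O(N)}$. Their expectations factor over the summands. Trisection completes the computation.

(b) Here $u(t)=1-(1-t/\beta)_+^\beta$. Its Taylor series at 0 has rational coefficients and converges geometrically on $[-R,R]$. The first $O(n)$ moments of $X-\eta$ are computed by adding one summand at a time and using the binomial formula. Apply trisection again.

(c) Choose $R_0\in(\beta,R)$, and $\rho$ as in Section 3. Let $a_0,\dots,a_m$ be positive integers, and let $\epsilon_1,\dots,\epsilon_m$ be independent fair bits. Computing $\Pr\{\sum_{j\ge1}a_j\epsilon_j=a_0\}$ is the #P-hard problem of counting subset sums. Put

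$$h=\rho\Big/\sum_{j=0}^ma_j,\qquad X=h\sum_{j=1}^ma_j\epsilon_j,\qquad D=\lfloor\beta\rfloor+1.$$

For $0<\delta\le h/(2D)$, define

$$g(x)=\delta^{-\beta}\sum_{k=0}^D(-1)^k\binom Dk\big(x+(1-k)\delta\big)_+^\beta .$$

Then $g(0)=1$, and $g(x)=0$ for $x\le-h$. For $x\ge h$, bounding the finite difference by the $D$-th derivative gives $|g(x)|\le C(\delta/h)^{D-\beta}$.

The variable $ha_0-X$ takes values in $h\mathbb Z$. With $\delta=h2^{-Cm}$, the expectation $Eg(ha_0-X)$ is therefore within $2^{-m-2}$ of the required probability, which is a multiple of $2^{-m}$. Finally,

$$E\big(ha_0-X+(1-k)\delta\big)_+^\beta=\beta^\beta\big(1-Eu(t_k+X)\big),\qquad t_k=\beta-ha_0-(1-k)\delta .$$

Since $|t_k|\le\beta+2\rho\le R-4\rho$, Lemma 4.1 evaluates these terms to the polynomially many bits needed. □

| Kernel | Polynomial time | #P-hard |
|---|---|---|
| Kullback–Leibler, $x\log x-x+1$ | all stakes | — |
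| Hellinger, $(1-\sqrt x)^2$ | all stakes | — |
| Rational order $0<\alpha<1$ | all stakes | — |
| Rational order $\alpha>1$ | $R<\alpha/(\alpha-1)$ | $R>\alpha/(\alpha-1)$ |
| Kagan, $\frac12(x-1)^2$ | $R<1$ | $R>1$ |

**Table 6.1.** The cost of $(DP)_\phi$ for stakes at most $R$.

The first row follows from additivity and Proposition 2.2. The last follows from the case $\alpha=2$ by halving $p$. Below the threshold, Kagan's kernel gives the mean-variance formula of [4, Example 4.2]. Above it, the constraint $f\ge0$ can be active, and one obtains the monotone mean-variance functional of [18].

The table might suggest that smoothness decides tractability. The following examples show that it does not, although analyticity is sufficient.

**Example 6.1** [Analytic utilities]

If $u$ is real analytic on $(-\omega,\omega)$, polynomials of degree $O(n)$ approximate it within $2^{-n}$ on each compact subinterval. A polynomial of degree $D$ is a uniform limit of exponential sums with $D+1$ terms, as one sees by replacing $t$ with $(e^{\varepsilon t}-1)/\varepsilon$. Hence $r_R(n)=O(n)$ and $R^*=\omega$.

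For the remaining examples, take $a_k\ge0$ with $\sum k^2a_k<\infty$, and set

$$g(t)=\sum_{k\ge1}a_k(\cos kt-1),\qquad u(t)=1-e^{-t}(1+\varepsilon g(t)). \tag{6.1}$$

For small $\varepsilon>0$, both $u'$ and $-u''$ lie between $\frac12e^{-t}$ and $2e^{-t}$. Also $u(0)=0$ and $u'(0)=1$. Thus $\phi(x)=\sup_t\{u(t)-xt\}$ satisfies our assumptions, has $\omega=\infty$, and induces $u$. It is also strictly convex and essentially smooth, as required in [4].

**Example 6.2** [A rough kernel that is easy]

Let $a_k=5^{-j}$ if $k=2^j$, and $a_k=0$ otherwise. Then $g''$ is a nowhere differentiable Weierstrass function [12], so $u$ has no third derivative at any point. Nevertheless, truncating the series gives $r_R(n)=O(n)$ for every $R$. Hence $R^*=\infty$.

**Example 6.3** [A smooth kernel of intermediate complexity]

With logarithms to base 2, let

$$a_k=2^{-2^{\sqrt{\log k}}}.$$

These numbers decrease faster than every power of $k$. So $u$ is infinitely differentiable, as is φ on $(0,\infty)$. Note that $a_k\ge2^{-n}$ exactly when $k\le n^{\log n}$. We claim that

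$$r_R(n)=n^{(1+o(1))\log n}\qquad(R\ge2\pi). \tag{6.2}$$

For the upper bound, discard the terms with $a_k<2^{-2n}$. Their coefficients sum to at most $2^{-4n/3}\sum a_k^{1/3}$, and $O((2n)^{\log 2n})$ exponentials remain.

For the lower bound, (6.1) shows that $g$ is within $C2^{-n}$ of a sum of $r_R(n)+2$ exponentials on $[-2\pi,2\pi]$. The operator with kernel $g(s+t)$ on $L^2([-\pi,\pi],dt/2\pi)$ has the numbers $a_k/2$ among its singular values. Hence at most $r_R(n)+2$ of them exceed $C2^{-n}$. This proves (6.2).

By Theorems 3.1 and 5.2, under SETH and for every fixed $R>2\pi$,

$$\mathrm{size}_R(n^4,n)=n^{(1+o(1))\log n}.$$

Theorem 3.1 and (6.2) also show, unconditionally, that no exponent $\zeta>1$ is possible in (1.1).

Under ETH, the penalty program for this kernel, at any fixed stake bound $R>2\pi$, has no polynomial circuits. It is not NP-hard either, since its circuits of quasi-polynomial size would then solve satisfiability. So under ETH the alternative of Table 6.1, polynomial or #P-hard, does not extend to all kernels of [4].
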